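\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LT}{\mathcal{L}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gam}{Gamma}

\title{\bf The sign of the finite-sample bias of inequality indices under Gamma convolutions and Gamma mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural estimator of a normalized scale-invariant inequality index (NSII) is unbiased for Gamma populations. For other populations there are exact bias formulas, but they do not say whether a sample understates or overstates inequality. We determine the sign at every sample size, simultaneously for all indices with a convex generator, including the Gini and $m$th Gini indices. For every generalized Gamma convolution with finite mean, the estimator is biased downward and increases with the sample size in the sense of second-order stochastic dominance. This covers lognormal and Pareto populations and their independent sums and products. Within this class, unbiasedness of the Gini estimator at one sample size characterizes the Gamma law. The main step is to prove that exponential tilting decreases every generalized Gamma convolution in the star order. We then classify finite Gamma mixtures with arbitrary shapes and rates. The bias is nonnegative for all weights exactly when the rates coincide and the shapes differ by at most $1$. It is nonpositive for all weights exactly when there is a common shape $\alpha$ and the rates differ by a factor of at most $1+1/\alpha$. We also obtain a sharp threshold for two-component mixtures and GB2 populations. Finally, for any population with Gini coefficient $G$, the bias of the Gini estimator is at most $(G-G^n)/(n-1)$, and Gamma mixtures show that this bound is sharp.
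\end{abstract}

\section{Introduction}

Inequality is often compared across regions, industries or years using samples of very different sizes. Applied work commonly assumes that small samples understate inequality, and that the shortfall decreases as the sample grows. For the Gini coefficient this view is supported by the simulations of \citet{Deltas}, who also proposed the now usual $U$-statistic correction, and by the heavy-tail asymptotics of \citet{Fontanari}.

The exact theory starts from the Gamma distribution. \citet{Baydil} proved that the corrected Gini estimator is unbiased for Gamma populations. \citet{VSQa} extended this to all normalized scale-invariant inequality indices (NSIIs),
\[
I(g)=\frac{\E[g(X_1,\ldots,X_m)]}{mC_g\mu},
\]
where $g$ is symmetric and homogeneous of degree one, $\mu=\E[X]$, and $C_g$ is a normalizing constant. The reason is that the total of a Gamma sample is independent of the shares, a property that characterizes the Gamma law \citep{Lukacs}.

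For Gamma mixtures with a common rate, the bias was computed by \citet{VS25} for the Gini coefficient, by \citet{VSQb} for the $m$th Gini index, and by \citet{VQ} for every NSII. The last paper is the starting point of this one. It splits the bias into a nonnegative term and a covariance, notes that the sign remains undetermined, and lists component-specific rates as an open problem. For general populations, \citet{DYZ} and \citet{VS26} express the bias through Laplace transforms, and find negative values numerically for Pareto and lognormal laws. \citet{TD} assert that top shares are biased downward for every population, but this fails in that generality (Remark~\ref{rem:TD}). To our knowledge, the sign of the bias of the corrected Gini estimator has not been proved at all sample sizes even for a lognormal population.

This paper determines the sign for the two basic ways of building a population from Gamma laws, namely adding and mixing. Adding always gives a downward bias. Theorem~\ref{thm:GGC} proves this for all generalized Gamma convolutions, all convex generators and all sample sizes. It also shows that the whole sampling distribution is monotone in the sample size, and it identifies the Gamma law as the case of equality. Mixing can give either sign. Theorem~\ref{thm:mix} lists all sets of Gamma components, with arbitrary shapes and rates, for which the sign does not depend on the weights, the index or the sample size.

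We use the tilting formula of \citet{DYZ} to reduce the problem to a comparison between a population and its exponential tilts. The new ingredient is that comparison. For Gamma convolutions it is a single-crossing property of distribution functions. The closest results we know are those of \citet{Yu09}, who compares a Gamma convolution with a single Gamma law, and \citet{Yu17}, who shows that single crossing under majorization of the scales holds for shapes at least $1$ and fails for smaller shapes. Along exponential tilts, we show that no condition on the shapes is needed.

Section~\ref{sec:tilt} sets up the framework and gives general sign criteria. Section~\ref{sec:GGC} treats generalized Gamma convolutions. Section~\ref{sec:mix} treats Gamma mixtures and GB2 populations, and gives the sharp bound for the Gini coefficient. Section~\ref{sec:ill} compares the results with numerical findings in the literature, and Section~\ref{sec:end} concludes.

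\section{NSII estimation and exponential tilting}\label{sec:tilt}

In this section we show that the sign of the bias is governed by whether exponential tilting makes the population more or less unequal.

\subsection{Population model and NSII framework}

Throughout, $X>0$ is nondegenerate, with distribution function $F$, finite mean $\mu$ and variance $\sigma^2\leqslant\infty$. Let $X_1,X_2,\ldots$ be independent copies of $X$, and put $S_n=X_1+\cdots+X_n$. For $m\geqslant2$, a \emph{convex generator} is a symmetric function $g:(0,\infty)^m\to[0,\infty)$ such that
\begin{itemize}
\item[(A1)] $g(c\boldsymbol x)=cg(\boldsymbol x)$ for $c>0$;
\item[(A2)] $C_g=\sup_{\boldsymbol x}g(\boldsymbol x)/\sum_i x_i\in(0,\infty)$;
\item[(A3)] $g$ is convex.
\end{itemize}
For $n\geqslant m$, the estimator of $I(g)$ and its bias are
\[
\widehat I_n=\frac{n}{mC_gS_n}\binom nm^{-1}\sum_{i_1<\cdots<i_m\leqslant n}g(X_{i_1},\ldots,X_{i_m})\in[0,1],
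\qquad
\Bias_n(g)=\E[\widehat I_n]-I(g).
\]

Conditions (A1) and (A2) are those of \citet{VSQa}. Condition (A3) ensures that the index obeys the Pigou--Dalton transfer principle. Some such condition is necessary, because replacing $g$ by $C_g\sum_ix_i-g$ reverses the sign of the bias. The same substitution transfers our results, with opposite signs, to concave generators.

Among the indices in Table~1 of \citet{VQ}, the Gini, $m$th Gini, linear order-statistic, smoothed CV, maximum and power ($p>1$) indices have convex generators. The Shannon entropy, product, minimum and power ($p<1$) indices have concave generators. We call $g$ \emph{strict} if $g(\boldsymbol x)<g(\boldsymbol y)$ whenever $\sum_ix_i=\sum_iy_i$ and the order statistics satisfy $\sum_{i\leqslant k}x_{i:m}>\sum_{i\leqslant k}y_{i:m}$ for all $1\leqslant k<m$. All the convex generators just listed are strict.

We use two standard orders \citep{MOA,SS}. Let $Y\sim\widetilde F$, and let $Q,\widetilde Q$ be the left-continuous quantile functions of $F,\widetilde F$. The Lorenz order $F\leqslant_L\widetilde F$ means that $\E[\phi(X/\E X)]\leqslant\E[\phi(Y/\E Y)]$ for all convex $\phi$. The star order $F\leqslant_*\widetilde F$ means that $\widetilde Q/Q$ is nondecreasing on $(0,1)$. We need the following facts.
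\begin{itemize}
\item[(O1)] $F\leqslant_*\widetilde F$ implies $F\leqslant_L\widetilde F$. The latter implies $I(g;F)\leqslant I(g;\widetilde F)$ for every convex generator, as is seen by replacing the arguments of $g$ one at a time.
\item[(O2)] If $0<x_1\leqslant\cdots\leqslant x_n$ and the positive ratios $y_i/x_i$ are nondecreasing, then
\[
\frac{x_1+\cdots+x_k}{x_1+\cdots+x_n}\geqslant\frac{y_1+\cdots+y_k}{y_1+\cdots+y_n},\qquad 1\leqslant k<n,
\]
and all these inequalities are strict unless $y_i/x_i$ is constant. To see this, compare the $x$-weighted averages of the first $k$ and the last $n-k$ ratios.
\end{itemize}

\subsection{Tilting representation of the bias}

Let $\LT(t)=\E[{\rm e}^{-tX}]$, and define the tilted laws
\[
F_t({\rm d}x)={\rm e}^{-tx}F({\rm d}x)/\LT(t),\qquad t\geqslant0.
\]
We write $\E_t$, $\mu_t$, $\sigma_t^2$, $Q_t$ and $I_t=I(g;F_t)$ for quantities computed under $F_t$. Thus $\LT'=-\mu_t\LT$ and $\mu_t'=-\sigma_t^2$. Formula \eqref{eq:tilt} below is a special case of Corollary~1 of \citet{DYZ}.

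\begin{lemma}\label{lem:tilt}
For $n\geqslant m$,
\begin{equation}\label{eq:tilt}
\E[\widehat I_n]=\int_0^\infty I_t\;n\LT(t)^{n-1}|\LT'(t)|\dd t .
\end{equation}
In particular, the bias is zero if $I_t$ is constant. If $I_t$ is not constant, then:
\begin{itemize}
\item[(a)] if $I_t$ is nonincreasing, $\Bias_n(g)<\Bias_{n+1}(g)<0$ for all $n\geqslant m$;
\item[(b)] if $I_t\leqslant I_0$ for all small $t$, $\Bias_n(g)<0$ for all large $n$.
\end{itemize}
Both statements also hold with all inequalities and the monotonicity reversed.
\end{lemma}

\begin{proof}
Writing $1/S_n=\int_0^\infty{\rm e}^{-tS_n}\dd t$ and using Tonelli's theorem,
\[
\E[\widehat I_n]=\frac n{mC_g}\int_0^\infty\LT(t)^n\,\E_t[g(X_1,\ldots,X_m)]\dd t=\int_0^\infty n\LT(t)^n\mu_tI_t\dd t,
\]
which is \eqref{eq:tilt}. The weight $n\LT^{n-1}|\LT'|$ is a probability density, since $\LT$ decreases strictly from $1$ to $0$. The function $I_t\in[0,1]$ is a ratio of Laplace transforms of finite measures, so it is continuous on $[0,\infty)$ and analytic on $(0,\infty)$.

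In case (a), integration by parts gives $\Bias_n(g)=-\int_{(0,\infty)}\LT(t)^n\,{\rm d}(-I_t)$, and the claim follows.

In case (b), let $I_t\leqslant I_0$ on $[0,\varepsilon]$. By analyticity there are $c>0$ and $0<t_1<t_2<\varepsilon$ with $I_t\leqslant I_0-c$ on $[t_1,t_2]$. Hence $\Bias_n(g)\leqslant-c\{\LT(t_1)^n-\LT(t_2)^n\}+\LT(\varepsilon)^n$, which is negative for large $n$.
\end{proof}

\subsection{Sign of the bias and stochastic monotonicity}

Let $\mathcal S_-$ be the class of populations with $F_t\leqslant_*F_s$ for all $0\leqslant s<t$. Let $\mathcal S_+$ be the class with the opposite ordering. By an \emph{inequality statistic} we mean a bounded, measurable, scale-invariant, Schur-convex function of the sample. Symmetric convex functions are Schur-convex, so $\widehat I_n$ is an inequality statistic.

\begin{theorem}\label{thm:sign}
Let $F\in\mathcal S_-$, let $g$ be a convex generator, and let $n\geqslant m$. Then:
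\begin{itemize}
\item[(a)] $\E[\widehat I_n]\leqslant\E[\widehat I_{n+1}]\leqslant I(g)$;
\item[(b)] if $g$ is strict, both inequalities in (a) are strict unless $F$ is a Gamma law;
\item[(c)] $\E[\psi(\widehat I_n)]\leqslant\E[\psi(\widehat I_{n+1})]$ for every nondecreasing concave $\psi:[0,1]\to\mathbb R$;
\item[(d)] $\Cov(T,S_n)\geqslant0$ for every inequality statistic $T=T(X_1,\ldots,X_n)$.
\end{itemize}
For $F\in\mathcal S_+$ the same holds with the inequalities reversed, and with $\psi$ nondecreasing and convex.
\end{theorem}

\begin{proof}
We treat $\mathcal S_-$; the other case is symmetric. Part (a) follows from (O1) and Lemma~\ref{lem:tilt}.

For the other parts, let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. By (O2), every inequality statistic satisfies
\begin{equation}\label{eq:couple}
T(Q_t(U_1),\ldots,Q_t(U_n))\leqslant T(Q_0(U_1),\ldots,Q_0(U_n)),
\quad\text{and hence}\quad \E_t[T]\leqslant\E[T].
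\end{equation}
Equivalently, $\Cov(T,(1-{\rm e}^{-tS_n})/t)\geqslant0$. Letting $t\downarrow0$ and using dominated convergence gives (d).

For (b), suppose that one inequality in (a) is an equality. By Lemma~\ref{lem:tilt}(a), $I_t$ is constant. Applying \eqref{eq:tilt} to the population $F_t$ gives $\E_t[\widehat I_m]=I(g)$ for every $t$. So the pathwise inequality in \eqref{eq:couple}, for $T=\widehat I_m$, is almost surely an equality. By strictness and (O2),
\[
Q_t(U_1)/Q_0(U_1)=Q_t(U_2)/Q_0(U_2)\quad\text{almost surely}.
\]
Thus every $F_t$ is a rescaling of $F$, and $v=\sigma_t^2/\mu_t^2$ is a finite positive constant. Solving $\mu_t'=-v\mu_t^2$ gives $\LT(t)=(1+v\mu t)^{-1/v}$, so $F$ is a Gamma law.

For (c), put $T_n=\widehat I_n$, and let $T_n^{(i)}$ be its value on $X_1,\ldots,X_{n+1}$ with $X_i$ removed. The weights $w_i=(S_{n+1}-X_i)/(nS_{n+1})$ sum to $1$, and
\begin{equation}\label{eq:super}
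T_{n+1}\geqslant\sum_{i=1}^{n+1}w_iT_n^{(i)}.
\end{equation}
In fact equality holds, because a $U$-statistic is the average of its leave-one-out versions. Let $R=\psi(T_n)$, which is an inequality statistic of $X_1,\ldots,X_n$. By Jensen's inequality and exchangeability,
\[
\E[\psi(T_{n+1})]\geqslant(n+1)\E[w_{n+1}R]=\frac{n+1}n\Big\{\E[R]-\E\Big[\frac{X_{n+1}R}{S_{n+1}}\Big]\Big\}.
\]
By \eqref{eq:couple},
\[
\E\Big[\frac{X_{n+1}R}{S_{n+1}}\Big]=\int_0^\infty|\LT'(t)|\,\LT(t)^n\,\E_t[R]\dd t\leqslant\frac{\E[R]}{n+1}.
\]
Together these give $\E[\psi(T_{n+1})]\geqslant\E[R]$.
\end{proof}

Part (d) is a one-sided form of the independence of total and shares in Gamma samples: richer samples tend to be more unequal. The argument for (c) also applies to Lorenz curves.

\begin{corollary}\label{cor:Lorenz}
Let $F\in\mathcal S_-$ have Lorenz curve $\Lambda(p)=\mu^{-1}\int_0^pQ(u)\dd u$. Let $\widehat\Lambda_n$ be the Lorenz curve of the empirical distribution. Then
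\[
\E[\widehat\Lambda_n(p)]\geqslant\E[\widehat\Lambda_{n+1}(p)]\geqslant\Lambda(p),\qquad n\geqslant1,\quad 0<p<1.
\]
\end{corollary}

\begin{proof}
The functional $\int_0^pQ(u)\dd u=\max_c\{pc-\int(c-x)_+F({\rm d}x)\}$ is convex in $F$. An empirical distribution is the average of its leave-one-out versions. Hence the inequality statistics $T_n=1-\widehat\Lambda_n(p)$ satisfy \eqref{eq:super}, and the proof of Theorem~\ref{thm:sign}(c) gives $\E[T_n]\leqslant\E[T_{n+1}]$. Since $\widehat\Lambda_n(p)\to\Lambda(p)$ almost surely \citep{Goldie}, bounded convergence gives the second inequality.
\end{proof}

\begin{remark}\label{rem:TD}
The use of income-weighted superadditivity for top shares is due to \citet{TD}. They conclude that top shares are biased downward for every population, by passing from a conditional covariance inequality to an unconditional one. However, a hypothesis on $F$ is needed. If $X$ equals $1$ or $3$ with probabilities $0.1$ and $0.9$, the top half of the population holds the share $15/28<0.536$. For $n=2$, the expected sample share is $0.545$. The gap persists after a small smoothing of $F$.
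\end{remark}

\subsection{Criteria based on the Stein kernel}

Suppose that $F$ has a positive continuous density $f$ on $(0,\infty)$, and let $f_t$ be the density of $F_t$. Define
\[
r_t(x)=\frac1{xf_t(x)}\int_x^\infty(y-\mu_t)f_t(y)\dd y=\frac1{xf_t(x)}\int_0^x(\mu_t-y)f_t(y)\dd y>0,\qquad r=r_0 .
\]
Thus $xr(x)$ is the Stein kernel of $F$, and $r\equiv1/\lambda$ for $\Gam(\alpha,\lambda)$. Part (a) below is the quantile criterion of \citet{SM}, applied to the tilted family.

\begin{lemma}\label{lem:Stein}
\begin{itemize}
\item[(a)] If $r_t$ is nondecreasing for every $t>0$, then $F\in\mathcal S_-$. If $r_t$ is nonincreasing for every $t>0$, then $F\in\mathcal S_+$.
\item[(b)] Let $f\in C^1$ and $\eta(x)=xf'(x)/f(x)$. If $\eta$ is convex, then $F\in\mathcal S_-$. If $\eta$ is concave, then $F\in\mathcal S_+$.
\item[(c)] Let $\sigma^2<\infty$, and let $\Delta$ be either $r(0+)-\sigma^2/\mu$ or $\sigma^2/\mu-r(\infty)$, where the limit is assumed to exist and be finite. If $\Delta\neq0$, some convex generator satisfies $\Delta\Bias_n(g)>0$ for all large $n$.
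\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\partial_tF_t(x)=xr_t(x)f_t(x)$. Differentiating $F_t(Q_t(u))=u$ gives
\[
\log\frac{Q_s(u)}{Q_t(u)}=\int_s^tr_z(Q_z(u))\dd z,\qquad 0<s<t.
\]
The right-hand side has the required monotonicity in $u$. The case $s=0$ follows by continuity.

(b) Tilting subtracts $tx$ from $\eta$, so by (a) it suffices to show that $r$ is monotone. Let $\eta$ be convex, fix $c>0$, and put $K(x)=xf(x)\{r(x)-c\}$. Then
\[
K'(x)=f(x)\{\mu-x-c-c\eta(x)\},
\]
and the term in braces is concave. So $K$ decreases, then increases, then decreases, where some stages may be absent. Since $xfr\to0$ at $0$ and $\infty$, the function $xf$ has limits at both ends. They are zero because $f$ is integrable. Thus $K(0+)=K(\infty)=0$, and there are no $x<y$ with $K(x)>0>K(y)$. As $c$ is arbitrary, $r$ is nondecreasing. The concave case is symmetric.

(c) Let $M$ be the maximum or the minimum of $X_1,\ldots,X_m$, and put $w=F$ or $w=1-F$, respectively. Differentiate $\E_t[M]=\int(1-F_t^m)\dd x$, respectively $\int(1-F_t)^m\dd x$, under the integral sign. This is allowed because $0\leqslant\partial_tF_t(x)\leqslant\E[X;X>x]/\LT(t)$, which is integrable in $x$. We obtain
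\[
\frac{\rm d}{{\rm d}t}\log\frac{\E_t[M]}{\mu_t}\bigg|_{t=0}
=\frac{\sigma^2}{\mu}-\frac{\int_0^\infty r(x)\,xf(x)w(x)^{m-1}\dd x}{\int_0^\infty xf(x)w(x)^{m-1}\dd x}.
\]
The functions $xf$ and $xfr$ are integrable, and $w$ is strictly monotone. So, as $m\to\infty$, the last ratio tends to $r(\infty)$ for the maximum and to $r(0+)$ for the minimum. Fix a large $m$, and take $g=\max_ix_i$ or $g=\sum_ix_i-m\min_ix_i$, respectively. The derivative of $I_t$ at $0$ then has the sign of $\Delta$, and Lemma~\ref{lem:tilt}(b) applies.
\end{proof}

\section{Sign of the bias under generalized Gamma convolutions}\label{sec:GGC}

A \emph{generalized Gamma convolution} (GGC) is a weak limit of laws of finite sums of independent Gamma variables, with arbitrary shapes and rates. The class was introduced by Thorin and contains the lognormal, Pareto, inverse Gamma and inverse Gaussian laws \citep{Thorin,B92}. It is closed under weak limits and independent sums, and also under independent products \citep{B15}.

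Most GGCs have no usable density, so we cannot rely on Lemma~\ref{lem:Stein}(b). We show instead that $r$ is a positive combination of conditional shares, each of which is monotone. The first lemma uses the convolution equation of a self-decomposable density, in the spirit of \citet{Yamazato}.

\begin{lemma}\label{lem:frac}
Let $h$ be the density of a nonempty finite sum of independent $\Gam(b_j,\nu_j)$ variables. For $\beta,x>0$, put
\[
h_\beta(x)=\frac1{\Gamma(\beta)}\int_0^x(x-y)^{\beta-1}h(y)\dd y,
\qquad
e_\beta(x)=\frac{\beta\,h_{\beta+1}(x)}{x\,h_\beta(x)}.
\]
Then $e_\beta$ is increasing, and $e_\beta\leqslant e_{\beta+1}$.
\end{lemma}

\begin{proof}
We have $xe_\beta(x)=\int_0^x(x-y)^\beta h(y)\dd y\big/\int_0^x(x-y)^{\beta-1}h(y)\dd y$. So the second claim is the Cauchy--Schwarz inequality.

For the first claim, note that $h_\beta$ has Laplace transform $z^{-\beta}\prod_j(1+z/\nu_j)^{-b_j}$. Differentiating in $z$ and inverting gives
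\[
xh_\beta(x)=\int_0^xk(y)h_\beta(x-y)\dd y,\qquad k(y)=\beta+\sum_jb_j{\rm e}^{-\nu_jy}.
\]
Let $H=h_{\beta+1}$, so that $H'=h_\beta$ and $H(0)=0$, and let $\rho=H'/H>0$. Since $k'<0$, integration by parts gives
\[
x\rho(x)=k(0)-\int_0^x|k'(y)|\,\frac{H(x-y)}{H(x)}\dd y .
\]
Differentiating in $x$,
\begin{equation}\label{eq:rho}
\rho(x)+x\rho'(x)=-\int_0^x|k'(y)|\,\frac{H(x-y)}{H(x)}\,\{\rho(x-y)-\rho(x)\}\dd y .
\end{equation}
Expanding the exponentials in the Gamma densities shows that $H(x)=x^{k(0)}\Phi(x)$, where $\Phi$ is entire and $\Phi(0)>0$. Hence $\rho'(x)=-k(0)/x^2+O(1)<0$ near $0$.

Suppose that $\rho'$ has a first zero $x_0$. At $x_0$ the left-hand side of \eqref{eq:rho} is positive. The right-hand side is negative, since $\rho$ decreases strictly on $(0,x_0]$. This contradiction shows that $\rho'<0$ everywhere. Now \eqref{eq:rho} gives $(x\rho)'<0$, so $e_\beta=\beta/(x\rho)$ is increasing.
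\end{proof}

\begin{proposition}\label{prop:share}
Let $X=Y_1+\cdots+Y_N$, where the $Y_j\sim\Gam(a_j,\lambda_j)$ are independent and $\lambda_1<\cdots<\lambda_N$. For $1\leqslant k<N$, the conditional share
\[
s_k(x)=\E\Big[\frac{Y_1+\cdots+Y_k}{X}\,\Big|\,X=x\Big]
\]
is nondecreasing in $x$.
\end{proposition}

\begin{proof}
Put $A=Y_1+\cdots+Y_k$, $B=X-A$ and $a=a_1+\cdots+a_k$. Up to a constant, ${\rm e}^{\lambda_kx}f_A(x)$ is the convolution of the functions $x^{a_j-1}{\rm e}^{(\lambda_k-\lambda_j)x}$, $j\leqslant k$. Since $\lambda_k-\lambda_j\geqslant0$, expanding the exponentials gives
\[
{\rm e}^{\lambda_kx}f_A(x)=\sum_{i\geqslant0}c_i\,\frac{x^{a+i-1}}{\Gamma(a+i)},\qquad c_i\geqslant0 .
\]
Also ${\rm e}^{\lambda_kx}f_B(x)=Ch(x)$, where $h$ is the density of a sum of independent $\Gam(a_j,\lambda_j-\lambda_k)$ variables, $j>k$. Convolving,
\[
{\rm e}^{\lambda_kx}f(x)=C\sum_ic_ih_{a+i}(x),\qquad
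{\rm e}^{\lambda_kx}f(x)\,\E[A\mid X=x]=C\sum_ic_i(a+i)h_{a+i+1}(x).
\]
Therefore
\[
s_k(x)=\sum_ip_i(x)\,e_{a+i}(x),\qquad p_i(x)=\frac{c_ih_{a+i}(x)}{\sum_lc_lh_{a+l}(x)} .
\]

Let $x<x'$. By Lemma~\ref{lem:frac}, the ratio $h_{a+i+1}(x)/h_{a+i}(x)=xe_{a+i}(x)/(a+i)$ increases in $x$. So $h_{a+i}(x')/h_{a+i}(x)$ increases in $i$. The distribution $p(x')$ thus dominates $p(x)$ in likelihood ratio, and hence stochastically. Since $e_{a+i}(x)$ is nondecreasing in both $i$ and $x$,
\[
s_k(x)\leqslant\sum_ip_i(x')e_{a+i}(x)\leqslant\sum_ip_i(x')e_{a+i}(x')=s_k(x').\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}[Downward bias for generalized Gamma convolutions]\label{thm:GGC}
Every nondegenerate GGC with finite mean belongs to $\mathcal S_-$. Consequently, for every convex generator,
\[
\E[\widehat I_m]\leqslant\E[\widehat I_{m+1}]\leqslant\E[\widehat I_{m+2}]\leqslant\cdots\leqslant I(g).
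\]
If $g$ is strict and the population is not Gamma, all these inequalities are strict. Moreover, $\widehat I_n$ increases with $n$ in the sense of second-order stochastic dominance, every inequality statistic has nonnegative covariance with the sample mean, and the expected sample Lorenz curve decreases to the population Lorenz curve.
\end{theorem}

\begin{proof}
First let $X$ be a finite sum of independent Gamma variables. After merging terms with equal rates, it has the form in Proposition~\ref{prop:share}. Let $\phi$ have a continuous derivative with compact support in $(0,\infty)$. Integration by parts in each $Y_j$ gives
\[
\E[(X-\mu)\phi(X)]=\sum_{j=1}^N\lambda_j^{-1}\E[Y_j\phi'(X)].
\]
By Fubini's theorem, the left-hand side equals $\E[Xr(X)\phi'(X)]$. As $\phi'$ is arbitrary,
\[
r(x)=\sum_{j=1}^N\frac1{\lambda_j}\,\E\Big[\frac{Y_j}X\,\Big|\,X=x\Big]
=\frac1{\lambda_N}+\sum_{k=1}^{N-1}\Big(\frac1{\lambda_k}-\frac1{\lambda_{k+1}}\Big)s_k(x).
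\]
By Proposition~\ref{prop:share}, $r$ is nondecreasing. The law $F_t$ is that of a sum of the same kind, with rates $\lambda_j+t$. So every $r_t$ is nondecreasing, and Lemma~\ref{lem:Stein}(a) gives $F\in\mathcal S_-$.

Now let $F$ be a nondegenerate GGC. It has no atom at $0$ \citep[Chapter~3]{B92}, so $Q_t>0$ on $(0,1)$. Choose finite Gamma convolutions $F^{(j)}$ converging weakly to $F$. Since ${\rm e}^{-tx}$ is bounded and continuous, $F_t^{(j)}\to F_t$ weakly for every $t\geqslant0$. The quantile functions then converge outside a countable set. For $s<t$, the ratio $Q_s/Q_t$ is therefore nondecreasing outside a countable set, and by left-continuity on all of $(0,1)$. Hence $F\in\mathcal S_-$. The remaining claims follow from Theorem~\ref{thm:sign} and Corollary~\ref{cor:Lorenz}.
\end{proof}

\begin{remark}
The theorem applies to models defined by a mechanism rather than by a density. Consider the wealth process $W_{k+1}=R_kW_k+Y_k$ with $W_0=0$. Suppose that all returns $R_k$ and earnings $Y_k$ are independent GGC variables, for example lognormal ones. By the closure properties above, every $W_k$ is a GGC, and so is any limit law. Theorem~\ref{thm:GGC} covers each of these laws that is nondegenerate and has finite mean.
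\end{remark}

\section{Sign of the bias under Gamma mixture models}\label{sec:mix}

We now turn from sums to mixtures, and allow each component its own rate:
\begin{equation}\label{eq:mix}
f(x)=\sum_{j=1}^\ell\pi_j\,\frac{\lambda_j^{\alpha_j}}{\Gamma(\alpha_j)}\,x^{\alpha_j-1}{\rm e}^{-\lambda_jx},
\qquad\pi_j>0,\quad\sum_{j=1}^\ell\pi_j=1 .
\end{equation}

\subsection{Arbitrary shapes and rates}

\begin{theorem}[Classification of Gamma mixtures]\label{thm:mix}
Fix the components $(\alpha_j,\lambda_j)$, $j=1,\ldots,\ell$, in \eqref{eq:mix}.
\begin{itemize}
\item[(a)] $\Bias_n(g)\geqslant0$ for all weights, all convex generators and all $n\geqslant m$ if and only if
\[
\lambda_1=\cdots=\lambda_\ell\quad\text{and}\quad\alpha_{\max}-\alpha_{\min}\leqslant1 .
\]
\item[(b)] $\Bias_n(g)\leqslant0$ for all weights, all convex generators and all $n\geqslant m$ if and only if
\[
\alpha_1=\cdots=\alpha_\ell=:\alpha\quad\text{and}\quad\lambda_{\max}/\lambda_{\min}\leqslant1+1/\alpha .
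\]
\end{itemize}
In both cases $|\Bias_n(g)|$ is nonincreasing in $n$.
\end{theorem}

\begin{proof}
\emph{Sufficiency in (a).} Write $f(x)=x^{\alpha_{\min}-1}{\rm e}^{-\lambda x}\sum_jb_jx^{d_j}$, with $b_j>0$ and $0\leqslant d_j\leqslant1$. For given $x$, let $D$ take the value $d_j$ with probability proportional to $b_jx^{d_j}$. Then $\eta(x)=\alpha_{\min}-1-\lambda x+\E[D]$. The operator $x\,{\rm d}/{\rm d}x$ sends each cumulant of $D$ to the next one. Since $D-\E D\leqslant1$,
\[
x^2\eta''(x)=\E[(D-\E D)^3]-\E[(D-\E D)^2]\leqslant0 .
\]
By Lemma~\ref{lem:Stein}(b), $F\in\mathcal S_+$, and Theorem~\ref{thm:sign} applies.

\medskip
\emph{Sufficiency in (b).} By (O1) and Lemma~\ref{lem:tilt}, it is enough to show that $F_t$ decreases in the Lorenz order. It suffices to test smooth convex functions $\phi$ with bounded first and second derivatives, since they approximate every $(x-c)_+$ uniformly. With $\varphi(x)=\phi(x/\mu_t)$,
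\[
-\frac{\rm d}{{\rm d}t}\E_t[\phi(X/\mu_t)]=\Cov_t(\varphi(X),X)-\frac{\sigma_t^2}{\mu_t}\,\E_t[X\varphi'(X)]=:J .
\]
The law $F_t$ is a mixture with shape $\alpha$ and rates $\lambda_j+t$, which again satisfy the hypothesis. So we need only prove $J\geqslant0$ at $t=0$, for arbitrary weights.

Write $X=WZ$, where $Z\sim\Gam(\alpha,1)$ is independent of the random scale $W$, which takes the values $1/\lambda_j$. Put $w_0=1/\lambda_{\max}$ and $\bar w=\E[W]$. Then
\begin{equation}\label{eq:W}
\frac{\sigma^2}\mu=\bar w+(1+\alpha)\frac{\Var(W)}{\bar w}.
\end{equation}
The hypothesis gives $\bar w\leqslant(1+1/\alpha)w_0$, that is,
\begin{equation}\label{eq:hyp}
(1+\alpha)(\bar w-w_0)\leqslant\bar w .
\end{equation}
The function $h(w)=\E[\varphi(wZ)]$ is convex. Integration by parts in $Z$ gives $\Cov(\varphi(X),X\mid W)=W^2h'(W)$. Hence
\[
J=\E[W(W-\sigma^2/\mu)h'(W)]+\alpha\Cov(h(W),W).
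\]
This expression is linear in $h$, and by \eqref{eq:W} it vanishes for affine $h$. By Taylor's formula, we may therefore assume that $h(w)=(w-b)_+$, where $b$ is not an atom of $W$ and $p=\mathbb P(W>b)\in(0,1)$.

Let $m_+,v_+$ be the mean and variance of $W$ given $W>b$, and $m_-,v_-$ those given $W<b$. Put $q=1-p$ and $d=m_+-m_-$. With $\chi(w)=\{(1+\alpha)w-\alpha b\}\mathbf 1_{\{w>b\}}$, formula \eqref{eq:W} gives
\[
J=\Cov(\chi(W),W)-(1+\alpha)\Var(W)\,\frac{pm_+}{\bar w}.
\]
Since $b\leqslant m_+$,
\[
\Cov(\chi(W),W)=(1+\alpha)pv_++pqd\{(1+\alpha)m_+-\alpha b\}\geqslant(1+\alpha)pv_++pqd\,m_+ .
\]
A variable in $[w_0,b]$ with mean $m_-$ has variance at most $(m_--w_0)(b-m_-)$, so $v_-\leqslant(m_--w_0)d$. Using $m_-+pd=\bar w$, we get
\[
\Var(W)=pv_++q(v_-+pd^2)\leqslant pv_++qd(\bar w-w_0).
\]
By \eqref{eq:hyp} and $pm_+\leqslant\bar w$, it follows that
\[
(1+\alpha)\Var(W)\,\frac{pm_+}{\bar w}\leqslant(1+\alpha)pv_++pqd\,m_+ .
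\]
Thus $J\geqslant0$.

\medskip
\emph{Necessity in (a).} The behavior of \eqref{eq:mix} at $0$ and $\infty$ gives $r(0+)=\mu/\alpha_{\min}$ and $r(\infty)=1/\lambda_{\min}$. If the bias is always nonnegative, Lemma~\ref{lem:Stein}(c) yields
\begin{equation}\label{eq:nec}
\frac1{\lambda_{\min}}\leqslant\frac{\sigma^2}\mu\leqslant\frac\mu{\alpha_{\min}}
\end{equation}
for all positive weights. By continuity, \eqref{eq:nec} also holds when some weights vanish, with $\alpha_{\min}$ and $\lambda_{\min}$ still taken over all components.

Taking $\pi_j=1$ in the first inequality gives $\lambda_j\leqslant\lambda_{\min}$, so all rates are equal. Rescale them to $1$, and put $\alpha=\alpha_{\min}$ and $\delta=\alpha_{\max}-\alpha$. Suppose that $\delta>0$, and give weights $1-p$ and $p\in(0,1)$ to the shapes $\alpha$ and $\alpha+\delta$. Then $\mu=\alpha+p\delta$ and $\sigma^2=\mu+p(1-p)\delta^2$. The second inequality in \eqref{eq:nec} is equivalent to
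\begin{equation}\label{eq:pstar}
p\geqslant p^*:=\frac{\alpha(\delta-1)}{(\alpha+1)\delta}.
\end{equation}
Letting $p\downarrow0$ gives $\delta\leqslant1$.

\medskip
\emph{Necessity in (b).} Now both inequalities in \eqref{eq:nec} are reversed. Taking $\pi_j=1$ in the second gives $\alpha_j\leqslant\alpha_{\min}$, so all shapes are equal. Let $w_0=1/\lambda_{\max}$ and $w_1=1/\lambda_{\min}$, and suppose that $w_0<w_1$. Give these scales the weights $1-p$ and $p\in(0,1)$. By \eqref{eq:W}, the inequality $\sigma^2/\mu\leqslant w_1$ reads $(1+\alpha)p(w_1-w_0)\leqslant\bar w$. Letting $p\uparrow1$ gives $w_1/w_0\leqslant1+1/\alpha$.
\end{proof}

Thus mild heterogeneity in shape makes samples overstate inequality, and mild heterogeneity in rate makes them understate it. Every other set of components produces both signs.

\subsection{Two-component mixtures and GB2 populations}

We next fix the weights. Two-component mixtures with a common rate belong to the family
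\begin{equation}\label{eq:fam}
f(x)=Cx^{\alpha-1}(1+Bx^\delta)^\kappa\,{\rm e}^{-\lambda x},\qquad \alpha,B,\delta>0,\quad\kappa\neq0,\quad\lambda\geqslant0,
\end{equation}
with $\kappa=1$. The case $\kappa<0$, $\lambda=0$ is the generalized beta distribution of the second kind (GB2), which includes the Singh--Maddala and Dagum income models. For this family,
\[
\eta(x)=\alpha-1-\lambda x+\kappa\delta\,\frac{Bx^\delta}{1+Bx^\delta}.
\]
If $\delta\leqslant1$, the last fraction is concave, so Lemma~\ref{lem:Stein}(b) and Theorem~\ref{thm:sign} give $\kappa\Bias_n(g)\geqslant0$ for all $n$. For $\delta>1$ there is a threshold.

\begin{theorem}\label{thm:threshold}
Let $f$ be given by \eqref{eq:fam}, with $\delta>1$ and finite mean. Put $v=\sigma^2/\mu^2\in(0,\infty]$.
\begin{itemize}
\item[(a)] If $\kappa\{\alpha^\alpha-C\Gamma(\alpha)\mu^\alpha\}\geqslant0$, then every convex generator has $\kappa\Bias_n(g)\geqslant0$ for all $n\geqslant m$.
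\item[(b)] If $\kappa(1-\alpha v)>0$, then every convex generator has $\kappa\Bias_n(g)\geqslant0$ for all large $n$.
\item[(c)] If $\kappa(1-\alpha v)<0$, then some convex generator has $\kappa\Bias_n(g)<0$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $v_t=\sigma_t^2/\mu_t^2$, $B_t=B\mu_t^\delta$ and $\omega(t)=\kappa^{-1}\log\{\mu_t^\alpha/\LT(t)\}$. For $t>0$,
\begin{equation}\label{eq:omega}
\omega'(t)=\kappa^{-1}\mu_t(1-\alpha v_t).
\end{equation}
Let $\widetilde f_t$ be the density of $X/\mu_t$ under $F_t$. For $0\leqslant s<t$, the function $D=\kappa^{-1}\log(\widetilde f_t/\widetilde f_s)$ satisfies
\[
D(0+)=\omega(t)-\omega(s),\qquad D'(x)=c-u(x),\qquad
u(x)=\frac{\delta(B_s-B_t)x^{\delta-1}}{(1+B_sx^\delta)(1+B_tx^\delta)},
\]
for some constant $c$. Here $u>0$, the function $y\mapsto\log u({\rm e}^y)$ is strictly concave, and $u$ vanishes at $0$ and $\infty$.

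The two densities are distinct and have the same mean, so $D$ changes sign at least twice. In particular, $D$ is not monotone, and the signs of $D'$ must be $+,-,+$. If $D(0+)\geqslant0$, the signs of $D$ are then exactly $+,-,+$, and the same holds for $\kappa(\widetilde f_t-\widetilde f_s)$. Subtracting from a convex function its chord through the two crossing points, as in the usual cut criterion, gives $F_s\leqslant_LF_t$ if $\kappa>0$ and $F_t\leqslant_LF_s$ if $\kappa<0$. The comparison is strict for $x^2$ when $s>0$. Therefore
\begin{equation}\label{eq:cut}
\omega(t)\geqslant\omega(s)\quad\Longrightarrow\quad\kappa(I_t-I_s)\geqslant0,\ \text{ and }\ \kappa(v_t-v_s)>0\text{ if }s>0 .
\end{equation}

(a) As $t\to\infty$, we have $\LT(t)\sim C\Gamma(\alpha)t^{-\alpha}$ and $\mu_t\sim\alpha/t$. So the hypothesis says that $\omega(\infty)\geqslant\omega(0)$. Suppose that $\omega(t_1)<z<\omega(0)$ for some $t_1$ and $z$. Let $s$ and $t$ be the first and last points at which $\omega=z$. Then $0<s<t$ and $\omega'(s)\leqslant0\leqslant\omega'(t)$. By \eqref{eq:omega}, $\kappa(v_t-v_s)\leqslant0$, which contradicts \eqref{eq:cut}. Hence $\omega(t)\geqslant\omega(0)$ for all $t$, and \eqref{eq:cut} and \eqref{eq:tilt} give the claim.

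(b) Since $v_t\to v$ as $t\downarrow0$, \eqref{eq:omega} gives $\omega(t)>\omega(0)$ for small $t>0$. Apply \eqref{eq:cut} and Lemma~\ref{lem:tilt}.

(c) Here $v<\infty$. This follows from the hypothesis if $\kappa<0$, and from $\lambda>0$ if $\kappa>0$. Since $r(0+)-\sigma^2/\mu=(\mu/\alpha)(1-\alpha v)$, Lemma~\ref{lem:Stein}(c) applies.
\end{proof}

Consider the common-rate mixture with shapes $\alpha$ and $\alpha+\delta$ and weights $1-p$ and $p$. The three hypotheses become, in order, $(1-p)(1+p\delta/\alpha)^\alpha\leqslant1$, $p>p^*$ and $p<p^*$, with $p^*$ as in \eqref{eq:pstar}.

\subsection{The largest possible bias of the Gini estimator}

Let $G$ and $\widehat G_n$ denote $I(g)$ and $\widehat I_n$ for $g=|x_1-x_2|$. For upward bias, common-rate Gamma mixtures are the worst case among all populations.

\begin{theorem}\label{thm:Gini}
For every population and every $n\geqslant2$,
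\[
\E[\widehat G_n]-G\leqslant\frac{G-G^n}{n-1}\leqslant n^{-n/(n-1)} .
\]
For each $\gamma\in(0,1)$ there are two-component Gamma mixtures with a common rate along which $G\to\gamma$ and the bias tends to $(\gamma-\gamma^n)/(n-1)$. Hence both bounds are sharp.
\end{theorem}

\begin{proof}
We have $G(F)=1-\int_0^\infty\{1-F(x)\}^2/\mu\dd x$, and $(a,b)\mapsto a^2/b$ is convex for $b>0$. So $G$ is concave in $F$, a known fact \citep[see][]{Zagier}. The measure $F-\LT(t)F_t$ is nonnegative, so $F$ is a mixture in which $F_t$ has weight $\LT(t)$. Hence $G\geqslant\LT(t)G(F_t)$. Substituting $u=\LT(t)$ in \eqref{eq:tilt},
\[
\E[\widehat G_n]\leqslant\int_0^1\min\{1,G/u\}\,nu^{n-1}\dd u=\frac{nG-G^n}{n-1}.
\]
This is the first bound. Its maximum over $G$ is attained at $G=n^{-1/(n-1)}$, which gives the second.

For sharpness, mix $\Gam(\varepsilon,1)$ and $\Gam(1/\varepsilon,1)$ with weights $\gamma$ and $1-\gamma$, and let $\varepsilon\downarrow0$. Then $\varepsilon X$ converges in $L^1$ to the indicator of the second component, so $G\to\gamma$. Let $K$ count the observations from that component. Given $K=k\geqslant1$, $\widehat G_n\to(n-k)/(n-1)$ in probability. Given $K=0$, the sample is Gamma, so the conditional mean of $\widehat G_n$ is $\Gamma(\varepsilon+\frac12)/\{\sqrt\pi\,\Gamma(\varepsilon+1)\}\to1$. Thus
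\[
\E[\widehat G_n]\to\frac{n\gamma-n\gamma^n}{n-1}+\gamma^n=\frac{n\gamma-\gamma^n}{n-1}.\qedhere
\]
\end{proof}

\section{Illustrations}\label{sec:ill}

Table~\ref{tab} collects the signs for standard income models. The generalized Gamma rows follow from $\eta''(x)=b^2(1-b)x^{b-2}$, and they include the Weibull and Fr\'echet laws.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|}
\hline
\textbf{Population (finite mean)} & $\Bias_n(g)$ & \textbf{Source}\\
\hline
Gamma & $=0$ & \citet{VSQa}\\
Lognormal, Pareto, inverse Gamma, inverse Gaussian & $\leqslant0$ & Theorem~\ref{thm:GGC}\\
Independent sums and products of all the above & $\leqslant0$ & Theorem~\ref{thm:GGC}\\
Generalized Gamma $\propto x^{\alpha-1}{\rm e}^{-x^b}$, $b<1$, $b\ne0$ & $\leqslant0$ & Lemma~\ref{lem:Stein}(b)\\
Generalized Gamma, $b>1$ & $\geqslant0$ & Lemma~\ref{lem:Stein}(b)\\
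GB2 with $\delta\leqslant1$ & $\leqslant0$ & Lemma~\ref{lem:Stein}(b)\\
GB2 with $\delta>1$ and $C\Gamma(\alpha)\mu^\alpha\geqslant\alpha^\alpha$ & $\leqslant0$ & Theorem~\ref{thm:threshold}\\
Gamma mixture, common rate, $\alpha_{\max}-\alpha_{\min}\leqslant1$ & $\geqslant0$ & Theorem~\ref{thm:mix}\\
Gamma mixture, common shape, $\lambda_{\max}/\lambda_{\min}\leqslant1+1/\alpha$ & $\leqslant0$ & Theorem~\ref{thm:mix}\\
\hline
\end{tabular}
\caption{Sign of the bias for every convex generator and every $n\geqslant m$. The signs are reversed for concave generators.}
\label{tab}
\end{table}

The common-rate experiments of \citet{VQ} use $\alpha=0.5$ and $p=0.4$, with second shapes between $5$ and $100$. In all of them $p^*<1/3<p$. By Theorem~\ref{thm:threshold}(b), for large $n$ the bias is nonnegative for every convex generator and nonpositive for every concave one. Their reported biases follow this pattern. They are positive for the Gini, smoothed CV and maximum indices, and negative for the power (exponent $0.5$), Shannon entropy, product and minimum indices.

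\citet{VS26} simulate the fifth Gini index and find negative biases for lognormal and Lomax populations. Theorem~\ref{thm:GGC} proves this sign at every sample size. For the Weibull law with shape $1.6$, their simulated biases fluctuate in sign. By Lemma~\ref{lem:Stein}(b) and Theorem~\ref{thm:sign}, the true bias there is strictly positive and strictly decreasing in $n$.

\section{Concluding remarks}\label{sec:end}

Exact unbiasedness for Gamma populations is the equality case of an inequality that holds for all generalized Gamma convolutions. For these populations, samples understate inequality on average for every convex generator, and each additional observation reduces the shortfall. Equal populations sampled at different sizes will therefore differ systematically in measured inequality, even after the usual $U$-statistic correction. Gamma mixtures can reverse the direction, and Theorem~\ref{thm:mix} identifies exactly when the components alone fix it.

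Some questions remain open. Our results do not cover generators that are neither convex nor concave, such as those of most extended $m$th Gini indices. Theorem~\ref{thm:threshold}(b) gives no explicit sample size from which the sign is settled, and the boundary case $\alpha v=1$ is not treated. It is also natural to ask whether Theorem~\ref{thm:sign}(d) has a conditional version: for a generalized Gamma convolution, is every inequality statistic stochastically increasing in the sample total?

\end{document}
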